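# Weisfeiler-Leman and Cut Distance: Exact Spectral Recovery and Near-Optimal Approximation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks are universal when their order may grow, but each additional order multiplies their cost by the number of nodes. We determine, up to one logarithm, the accuracy in cut distance that order $k$ provides. Our main theorem is exact: for $k\ge C\varepsilon^{-1}\log(1/\varepsilon)$, the $k$-WL test determines, up to relabeling, the entire part of a finite weighted graph carried by normalized eigenvalues of modulus at least $\varepsilon$. This threshold is optimal up to the constant, although the part recovered can have rank of order $\varepsilon^{-2}$. We deduce that the largest cut distance between $k$-WL indistinguishable graphs lies between $c/k$ and $C\log k/k$. The same bounds hold for the worst-case error of order-$k$ Invariant Graphon Networks on cut-Lipschitz functions of graphs with at most $N$ nodes, as $N$ grows. The proof rests on a rigidity theorem for finite point clouds, which combines spherical codes with finite linear groups and uses the classification of finite simple groups.

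## 1 Introduction

Graph neural networks (GNNs) of order $k$ compute with functions of $k$-tuples of nodes. They are universal if $k$ is unrestricted (Maron et al., 2019; Keriven & Peyré, 2019), and for fixed $k$ their separating power is measured by the Weisfeiler-Leman test $k$-WL. Separating all $n$-node graphs requires $k=\Omega(n)$ (Cai et al., 1992), while one layer already stores $n^k$ numbers. It is therefore important to know how much *accuracy* a given order provides.

Graph limits supply a notion of accuracy that does not depend on size, namely the cut distance (Lovász, 2012; Levie, 2023). Böker (2023) carried $k$-WL over to graphons. Herbst & Jegelka (2025) added node signals, introduced Invariant Graphon Networks (IWNs), and proved universality on compact sets in $L^p$ distances. Yao et al. (2026) obtained universal models in cut distance. Both universality results rest on the Stone-Weierstrass theorem, which does not relate order to accuracy.

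In edit distance, no fixed order serves all sizes. Order $O(\varepsilon^{-1}\log n)$ separates graphs that differ in $\varepsilon n^2$ edges under every relabeling (Dahan et al., 2026), and the factor $\log n$ is necessary (Pikhurko & Verbitsky, 2026). In cut distance, the inverse counting lemma (Lovász, 2012, Lemma 10.32) gives accuracy $\varepsilon$ at order $\exp(O(\varepsilon^{-2}))$. Linear algebra does better. At most $\varepsilon^{-2}$ normalized eigenvalues have modulus at least $\varepsilon$, and individualizing a basis of the corresponding spectral embedding fixes it, as in the completeness theorems for point clouds (Delle Rose et al., 2023). This gives order $O(\varepsilon^{-2})$, the scale familiar from weak regularity.

**Contributions.** We show that the true order is about the square root of this dimension count. Our results also bear on the expressive spectral methods that Herbst & Jegelka (2025) propose for further study. No fixed level of WL is complete even on graphs with simple spectrum (Hordan et al., 2026). We find that the *size* of the eigenvalues controls the order needed, whatever their multiplicities.

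- The order needed to recover the spectral truncation at level $\varepsilon$ exactly is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ (Theorem 3.1).
- Finite $k$-WL indistinguishable graphs are within cut distance $O(\log k/k)$, and distance $\Omega(1/k)$ occurs (Theorem 4.1).
- This determines, up to a logarithm, the approximation rate of IWNs on finite graphs as a function of their order (Theorem 4.2).

## 2 Background

Logarithms are natural, and $c,C,C_0,C_1,\dots$ denote positive absolute constants.

### 2.1 Finite Graph-Signals and Their Spectra

Fix $r>1$. A **finite graph-signal** consists of a finite set $X$, a probability measure $\mu$ of full support on $X$, a symmetric $W:X^2\to[0,1]$, and $f:X\to[-r,r]$. We identify it with a step graphon-signal on $[0,1]$, and call it a **weighted graph-signal** if $\mu$ is uniform. The **cut distance** is
$$\delta_\square((W,f),(W',f'))=\inf_\sigma\big(\|W-W'^\sigma\|_\square+\|f-f'^\sigma\|_\square\big).$$
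Here $\sigma$ ranges over measure preserving bijections of $[0,1]$, $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$, and $\|f\|_\square=\sup_A|\int_Af|$.

A kernel $U$ has the shift operator $T_Ug(x)=\mathbb E_y\,U(x,y)g(y)$, and $\|U\|_\square\le\|T_U\|_{2\to2}$. Let $(g_i)$ be an orthonormal eigenbasis of $T_W$ with eigenvalues $\lambda_i$. The **spectral truncation** of $W$ is
$$W_\varepsilon(x,y)=\sum_{|\lambda_i|\ge\varepsilon}\lambda_ig_i(x)g_i(y).$$
We have $\|T_{W-W_\varepsilon}\|_{2\to2}<\varepsilon$ and $\sum_i\lambda_i^2\le1$.

### 2.2 $k$-WL and Invariant Graphon Networks

Let $k\ge2$. A **$k$-term** is an expression in variables $x_1,\dots,x_k$, built from constants, $W(x_i,x_j)$ with $i\ne j$, and $f(x_i)$, using sums, products and the averages $\mathbb E_{x_i}$. It is **closed** if no variable is free. We write $(W,f)\equiv_k(W',f')$ if all closed $k$-terms agree on the two inputs.

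Closed $k$-terms are the linear combinations of signal-weighted homomorphism densities of multigraphs of treewidth below $k$. Hence $\equiv_k$ is indistinguishability by the oblivious $k$-WL test (Herbst & Jegelka, 2025, Theorems D.3 and D.10). For simple graphs of equal size, it is indistinguishability by the classical $(k-1)$-dimensional algorithm (Dvořák, 2010).

An **IWN** alternates a pointwise activation with affine maps that average over, permute and replicate coordinates. Its **order** is the largest number of coordinates in a layer. We fix a Lipschitz, non-polynomial activation. IWNs of order at most $k$ then approximate every closed $k$-term uniformly (Herbst & Jegelka, 2025, Theorem 4.6 and the proof of Corollary 4.8).

## 3 Exact Spectral Recovery

### 3.1 The Optimal Order

**Theorem 3.1 (Spectral recovery).**

1. *Let $0<\varepsilon\le1/2$ and $k\ge C\varepsilon^{-1}\log(1/\varepsilon)$. If two finite graph-signals satisfy $(W,f)\equiv_k(W',f')$, there is a measure preserving bijection $\sigma$ with*
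$$W_\varepsilon=(W'_\varepsilon)^\sigma\quad\text{and}\quad f=f'^\sigma\qquad\text{almost everywhere.}$$
*For weighted graph-signals with equally many nodes, $\sigma$ can be taken to be a bijection of the nodes.*
2. *For all sufficiently small $\varepsilon$ and some $k\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$, there are weighted graphs $W\equiv_kW'$ for which no such $\sigma$ exists.*

The two parts are proved in Appendices C and D.3. Part (1) needs no spectral gap, and its threshold does not involve the number of nodes.

### 3.2 Rigidity of Spread Point Clouds

An eigenfunction with eigenvalue $\lambda$ has support of measure at least $|\lambda|$. This suggests the following notion.

**Definition 3.2 (Spread cloud).** A **cloud** of dimension $d\ge1$ is a map $\varphi$ from the finite probability space $X$ to a $d$-dimensional Euclidean space $V$, with spanning image. It is **$\alpha$-spread** if $\mu\{x:\langle v,\varphi(x)\rangle\ne0\}\ge\alpha$ for every nonzero $v\in V$.

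**Theorem 3.3 (Rigidity, informal).** *Individualize $O(\alpha^{-1}\log 2d)$ random points of an $\alpha$-spread cloud of dimension $d$. With high probability, the WL test of order $\lceil12\sqrt d\rceil$, run on inner products, then gives distinct colors to distinct vectors.*

Appendix B contains the formal statement and the proof, which is an induction on $d$. First, we individualize a chain of $2\sqrt d$ nearest neighbors. This pushes the relevant inner products below $1/(2\sqrt d)$, where spherical codes have polynomial size, and lets the test split $V$ into pieces of dimension at most $d/2$. Second, once the pieces are resolved, any remaining ambiguity comes from a true isometry of the cloud. These isometries form a finite group, in which random points have trivial stabilizer. The specially chosen neighbors can therefore be forgotten, and one random tuple serves all pieces at once.

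Several ingredients have precedents. Random individualization goes back to Babai (1981), and Evdokimov & Ponomarenko (1999) bound bases of primitive cellular algebras by representation parameters. Godsil (1988) applied spherical codes to eigenspaces. Projecting away from a clique is a device from the study of equiangular lines (Balla et al., 2018). Our treatment of primitive groups follows the standard route through the generalized Fitting subgroup, as in Collins (2008).

## 4 Cut Distance and Approximation

### 4.1 The Diameter of $k$-WL Classes

Let $D_k$ be the supremum of $\delta_\square(G,H)$ over weighted graph-signals $G\equiv_kH$ of arbitrary sizes.

**Theorem 4.1 (Cut diameter).** *For all $k\ge2$,*
$$\frac ck\le D_k\le\frac{C\log k}k .$$
*The upper bound holds even for the operator norm, under a relabeling that matches the signals exactly. The lower bound is witnessed by simple graphs with zero signal.*

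See Appendices C and D.2 for the proof.

### 4.2 Approximation Rates and Transferability

Let $\mathcal G_N$ be the set of weighted graph-signals with at most $N$ nodes.

**Theorem 4.2 (Approximation rate of IWNs).** *Let $\Phi$ range over the functions that are $1$-Lipschitz in $\delta_\square$, and $\mathcal N$ over IWNs of order at most $k$. Then*
$$\sup_N\ \sup_\Phi\ \inf_{\mathcal N}\ \sup_{G\in\mathcal G_N}|\Phi(G)-\mathcal N(G)|=D_k/2 .$$
*Moreover, for $k$ as in Theorem 3.1(1), these IWNs approximate arbitrarily well every continuous function on $\mathcal G_N$ that depends only on $(W_\varepsilon,f)$ up to relabeling.*

Accuracy $\varepsilon$ thus requires order $\Omega(\varepsilon^{-1})$, and order $O(\varepsilon^{-1}\log(1/\varepsilon))$ suffices for every $N$. The width, depth and weights may depend on $N$. The second statement covers continuous graph-level functions of the leading eigenspaces with the sign and basis invariance studied by Lim et al. (2023).

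If we only ask for $k$-WL invariance, a single transferable approximant works for all sizes.

**Corollary 4.3 (Transferable approximant).** *Let $\Phi$ be $1$-Lipschitz in $\delta_\square$ on the graphon-signal space, and let $k$ be as in Theorem 3.1(1). There is a $\delta_\square$-continuous $\Psi$ with $\|\Phi-\Psi\|_\infty\le\varepsilon$ that takes equal values on $\equiv_k$-equivalent finite graph-signals. For random simple graph-signals $G_n,G_m$ sampled from any one graphon-signal, $\mathbb E|\Psi(G_n)-\Psi(G_m)|\to0$ as $n,m\to\infty$.*

Both proofs are in Appendix E.

## 5 Conclusion

We found the order at which WL recovers the leading spectral part of a finite graph. It follows that the cut-distance error of order-$k$ networks decays like $1/k$, up to a logarithm. Two questions remain open. The logarithm is necessary for exact recovery, but we do not know whether it is necessary in Theorem 4.1. We also do not know whether Theorem 3.1(1) extends to all graphons, which would remove the dependence of the weights on $N$. Such an extension needs a further idea, since Theorem 3.3 fails for the uniform measure on a sphere.

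# Appendices

## A Definable Linear Algebra

Fix a finite probability space $(X,\mu)$ of full support. A **$k$-algebra**, or algebra of **order** $k$, is a unital algebra $\mathcal B$ of real functions on $X^k$ that is closed under permuting coordinates and under each $\mathbb E_{x_i}$. For $m\le k$, its members that depend only on the first $m$ coordinates form an $m$-algebra $\mathcal B_m$.

Write $\mathbf a\equiv\mathbf a'$ for $m$-tuples on which all functions in $\mathcal B_m$ agree. As $X$ is finite, $\mathcal B_m$ consists of all functions that are constant on the classes of $\equiv$. In particular, it contains the indicators of level sets of its members. Corresponding subtuples of equivalent tuples are equivalent. Averaging the indicator of a class gives the **extension property**: if $\mathbf a\equiv\mathbf a'$ and $m<k$, then for each $x$ there is $x'$ with $(\mathbf a,x)\equiv(\mathbf a',x')$.

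For $\mathbf t\in X^m$, the set $\mathcal B|\mathbf t=\{g(\mathbf t,\cdot):g\in\mathcal B\}$ is a $(k-m)$-algebra containing $\mathcal B_{k-m}$.

We say that $\mathcal B$ **sees** a cloud $\varphi:X\to V$ if $(x,y)\mapsto\langle\varphi(x),\varphi(y)\rangle$ lies in $\mathcal B_2$. In that case we use the following terms.

- A **field** of arity $m$ is a map $M:X^m\to\operatorname{End}(V)$ whose kernel $(\mathbf t,x,y)\mapsto\langle\varphi(x),M(\mathbf t)\varphi(y)\rangle$ lies in $\mathcal B_{m+2}$. An example is $t\mapsto\varphi(t)\varphi(t)^\top$.
- An operator is **definable** if it is a field of arity $0$. A subspace is definable if its orthogonal projection is. A vector $v$ is definable if $\langle v,\varphi(\cdot)\rangle\in\mathcal B_1$.
- A tuple $\mathbf t$ is **pinned** if all vectors $\varphi(t_i)$ are definable.

**Lemma A.1.** *Let $\mathcal B$ have order $k\ge4$ and see $\varphi$, and let $m+3\le k$.*

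1. *Fields of arity $m$ are closed under sums, products, transposes and multiplication by $\mathcal B_m$. Averaging over an argument gives a field.*
2. *If $M$ is a field of arity $m$, so is the projection onto $\operatorname{ran}M$. The trace and rank of $M$ lie in $\mathcal B_m$.*
3. *Definable subspaces are closed under sums and orthogonal complements. Definable vectors form a subspace that is preserved by definable operators.*

*Proof.* The operator $K=\mathbb E_z\,\varphi(z)\varphi(z)^\top$ is invertible. If $M,N$ are fields, so is $MKN$, by averaging the product of their kernels over a middle variable. Since $I$ is definable, so is every polynomial in $K$, including $K^{-1}$ and $K^{-2}$. Thus $MN=(MKK^{-2})KN$ is a field. The rest of (1) is immediate.

The projection onto $\operatorname{ran}M$ is $p(MM^\top)$, where $p$ is a polynomial that vanishes at $0$ and equals $1$ at the finitely many nonzero eigenvalues of the matrices $M(\mathbf t)M(\mathbf t)^\top$. Also
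$$\operatorname{tr}M(\mathbf t)=\mathbb E_{x,y}\langle\varphi(x),M(\mathbf t)\varphi(y)\rangle\langle\varphi(y),K^{-2}\varphi(x)\rangle .$$
This proves (2), and with it the claim about subspaces. If $v$ and $M$ are definable, averaging shows that $MKv$ is definable. Replace $M$ by $MK^{-1}$. ∎

**Lemma A.2 (Substitution).** *Let $k_0\ge4$, and let $\mathcal A$ be the smallest $k_0$-algebra that sees $\varphi$. If $\mathcal B$ has order at least $k_0$, sees $\varphi$ and pins $\mathbf t\in X^m$, then $\mathcal A|\mathbf t\subseteq\mathcal B_{k_0-m}$.*

*Proof.* By minimality, $\mathcal A\subseteq\mathcal B_{k_0}$, and each $g\in\mathcal A$ depends on its arguments only through their images under $\varphi$. The function $z\mapsto\|\varphi(z)-\varphi(t_i)\|^2$ lies in $\mathcal B_1$, so the indicator of its zero set does too. Averaging the first $m$ arguments of $g$ over these zero sets gives $g(\mathbf t,\cdot)$. ∎

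## B Proof of Theorem 3.3

A tuple $\mathbf s$ **resolves** a cloud $\varphi$ of dimension $d$ if, in every algebra of order at least $12\sqrt d$ that sees $\varphi$ and pins $\mathbf s$, all vectors of $V$ are definable.

**Theorem B.1 (Rigidity, formal).** *Let $\varphi$ be $\alpha$-spread of dimension $d$, and let $\mathbf s\sim\mu^{2b}$. Then $\mathbf s$ resolves $\varphi$ with probability at least $1-(2d)^{C_1}e^{-\alpha b}$.*

We say that $\mathbf s$ **detects** an operator $M$ on $V$, or on its complexification, if $\langle\varphi(s_i),M\varphi(s_j)\rangle\ne0$ for some $i,j$. For $M\ne0$,
$$\mathbb P(\mathbf s\text{ does not detect }M)\le2e^{-\alpha b}.\tag{1}$$
Indeed, a random $\varphi(x)$ avoids any given proper subspace of $V$ with probability at least $\alpha$. Use the first half of $\mathbf s$ to find $w=M\varphi(s_j)\ne0$, and the second half to find $\varphi(s_i)\not\perp w$.

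### B.1 Splitting a Finite Cloud

**Lemma B.2 (Splitting).** *Let $\varphi$ be a cloud of dimension $d\ge2$, and let $j=\lfloor2\sqrt d\rfloor$. There exist*

- *a tuple $\mathbf p$ of length at most $j+1$,*
- *a set $\mathcal D$ of at most $4d^3$ nonzero operators, and*
- *an orthogonal decomposition $V=V_1\oplus\dots\oplus V_q$ with $1\le\dim V_i\le d/2$,*

*with the following property. Suppose that $\mathbf s$ detects every member of $\mathcal D$, and that $\mathcal B$ has order at least $j+5$, sees $\varphi$, and pins $\mathbf p$ and $\mathbf s$. Then $V_1$ is definable. If all vectors of $V_1$ are definable, then every subspace $V_i$ is definable.*

*Proof.* It suffices to find subspaces $U_1\neq0,U_2,\dots$ of dimension at most $d/2$, with sum $V$, that have the stated property. We then take $V_i=(U_1+\dots+U_i)\cap(U_1+\dots+U_{i-1})^\perp$ and discard zero spaces. Unless stated otherwise, $\mathcal D=\varnothing$.

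Let $\mathcal A$ be the smallest $(j+5)$-algebra that sees $\varphi$. In this proof, fields and classes refer to $\mathcal A$, and "definable" refers to $\mathcal B$.

**Small subspaces.** For $\mathbf t\in X^m$ with $m\le j+1$, let $L(\mathbf t)$ be the sum of all spaces $\operatorname{ran}M(\mathbf t)$ of dimension at most $d/2$, where $M$ is a field of arity $m$. Finitely many fields $M_i$ suffice for all $\mathbf t$, and $L(\mathbf t)$ is the range of
$$\sum_i\mathbf 1[\operatorname{rank}M_i(\mathbf t)\le d/2]\,M_i(\mathbf t)M_i(\mathbf t)^\top .$$
So the projection $\Pi(\mathbf t)$ onto $L(\mathbf t)$ is a field. We record three facts.

- **(L1)** $L(\mathbf t)$ contains each $\varphi(t_i)$, and contains $L(\mathbf t')$ for every subtuple $\mathbf t'$.
- **(L2)** If $M$ is a field and $\operatorname{ran}M(\mathbf t)\not\subseteq L(\mathbf t)$, then $\operatorname{rank}M(\mathbf t)>d/2$.
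- **(L3)** Either $L(\mathbf t)=V$ or $\dim L(\mathbf t)<d/2$. This is (L2) for $I-\Pi$.

If $L(\mathbf t)=V$ for some $\mathbf t$ of length at most $j+1$, take $\mathbf p=\mathbf t$ and let the $U_i$ be nonzero summands that span $L(\mathbf t)$. They are definable by Lemma A.2. From now on, assume that $\dim L(\mathbf t)<d/2$ for all such $\mathbf t$.

**Nearest neighbors.** The class of $y$ over $\mathbf t$ is $Z=\{z:(\mathbf t,z)\equiv(\mathbf t,y)\}$. Call it *large* if $\varphi(Z)$ spans more than $d/2$ dimensions. This span is the range at $\mathbf t$ of a field, obtained by averaging $\varphi(z)\varphi(z)^\top$ against the indicator of the class of $(\mathbf t,y)$. By (L2), $Z$ is large whenever $\varphi(y)\notin L(\mathbf t)$.

For $0\le i\le j$ we construct a tuple $\mathbf t_i\in X^i$ and a large class $Z_i$ over it. Let $Z_0$ be the class of any $y$ with $\varphi(y)\notin L(\varnothing)$. Given $\mathbf t_i$ and $Z_i$, call $(x,y)\in Z_i^2$ *admissible* if $\varphi(y)\notin L(\mathbf t_i,x)$. Such pairs exist because $Z_i$ is large. Choose one that minimizes $\|\varphi(x)-\varphi(y)\|$, and call the minimum $\delta_i$. If $i<j$, put $\mathbf t_{i+1}=(\mathbf t_i,x)$, and let $Z_{i+1}\subseteq Z_i$ be the class of $y$ over $\mathbf t_{i+1}$. This class is large. By (L1), pairs admissible at step $i+1$ are admissible at step $i$, so $\delta_{i+1}\ge\delta_i$.

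All vectors in $\varphi(Z_i)$ have the same norm and the same projection onto $\operatorname{span}\varphi(\mathbf t_i)$. Write their components orthogonal to this span as $r_i\psi_i(z)$, with $\|\psi_i(z)\|=1$. Here $r_i>0$, since a large class contains more than one vector. The largest value of $\langle\psi_i(x),\psi_i(y)\rangle$ on admissible pairs is $\rho_i=1-\delta_i^2/(2r_i^2)$. Our choice of pair gives $r_{i+1}^2=r_i^2(1-\rho_i^2)$. Thus, for $i<j$, we have $|\rho_i|<1$ and
$$1-\rho_{i+1}\ge\frac{\delta_i^2}{2r_i^2(1-\rho_i^2)}=\frac1{1+\rho_i}.$$
Since $\rho_0\le1$, induction yields $\rho_i\le1/(i+1)$.

Write $\mathbf t=\mathbf t_j$, $Z=Z_j$, $\psi=\psi_j$ and $\rho=1/(2\sqrt d)$. We have shown that
$$x,y\in Z,\quad\varphi(y)\notin L(\mathbf t,x)\quad\Longrightarrow\quad\langle\psi(x),\psi(y)\rangle\le\rho.\tag{2}$$

**Case 1: some $x,y\in Z$ satisfy $\varphi(y)\in L(\mathbf t,x)$ and $L(\mathbf t,y)\not\subseteq L(\mathbf t,x)$.** Put $\mathbf p=(\mathbf t,x)$, $U_1=L(\mathbf t,x)$, and
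$$Y=\sum_{z:\ \varphi(z)\in U_1}L(\mathbf t,z)=\operatorname{ran}\ \mathbb E_z\big[\mathbf 1[\varphi(z)\in L(\mathbf t,x)]\,\Pi(\mathbf t,z)\big].$$
The indicator tests whether $(I-\Pi(\mathbf t,x))\varphi(z)\varphi(z)^\top$ has trace zero, so the expectation is a field in $(\mathbf t,x)$. By (L2), $\dim Y>d/2$.

Let the remaining $U_i$ be the summands $L(\mathbf t,z)$ of $Y$, together with $Y^\perp$. By Lemma A.2, $U_1$ is definable. If all its vectors are definable, then each of these tuples $(\mathbf t,z)$ is pinned. Lemma A.2 then makes each summand definable, and hence also $Y^\perp$.

**Case 2: there are no such $x,y$.** Let $U_1,\dots,U_N$ be the distinct spaces $L(\mathbf t,x)$ with $x\in Z$, and choose representatives $x_1,\dots,x_N$. For $a\ne a'$, one of $(x_a,x_{a'})$ and $(x_{a'},x_a)$ is admissible, since otherwise $U_a$ and $U_{a'}$ would contain each other. By (2), the unit vectors $\psi(x_a)$ have pairwise inner products at most $\rho$.

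We bound $N$ by the method of Delsarte et al. (1977), using
$$P(u)=(u-\rho)(u+2\rho)^2=u^3+3\rho u^2-4\rho^3 .$$
Let $u=\langle\psi(x_a),\psi(x_{a'})\rangle$ for independent uniform $a,a'$. Then $\mathbb Eu^3=\|\mathbb E\psi(x_a)^{\otimes3}\|^2\ge0$ and $\mathbb Eu^2=\|\mathbb E\psi(x_a)\psi(x_a)^\top\|_F^2\ge1/d$. Since $P(u)\le0$ when $a\ne a'$,
$$d^{-3/2}=3\rho/d-4\rho^3\le\mathbb EP(u)\le P(1)/N\le2/N .$$
Hence $N\le2d^{3/2}$.

Put $\mathbf p=\mathbf t$. Let $\Pi_a$ be the projection onto $U_a$, and let $\mathcal D=\{\Pi_a-\Pi_{a'}:a\ne a'\}$. By Lemma A.2, the indicator of $Z$ and all functions $x\mapsto\langle\varphi(s_i),\Pi(\mathbf t,x)\varphi(s_{i'})\rangle$ lie in $\mathcal B_1$. As $\mathbf s$ detects all of $\mathcal D$, these functions determine $\Pi(\mathbf t,x)$ on $Z$. So the indicator of $\{x\in Z:\Pi(\mathbf t,x)=\Pi_a\}$ lies in $\mathcal B_1$.

Again by Lemma A.2, $x\mapsto\Pi(\mathbf t,x)$ is a field for $\mathcal B$. Averaging it over the last set shows that $U_a$ is definable. Finally, $\sum_aU_a$ contains $\varphi(Z)$, so its orthogonal complement has dimension below $d/2$. We add this complement as $U_{N+1}$. ∎

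### B.2 Random Bases for Finite Linear Groups

The next lemma is our only use of the classification of finite simple groups.

**Lemma B.3.** *Every nonabelian finite simple group $\Sigma\le\mathrm{PGL}_n(\mathbb C)$ has a nonidentity element whose $\operatorname{Aut}(\Sigma)$-orbit has size at most $n^{C_0}$.*

*Proof.* As $n\ge2$, we may ignore finitely many groups, so $\Sigma$ is alternating or of Lie type. We use two known degree bounds (Landazuri & Seitz, 1974; Kleidman & Liebeck, 1990, §5.3). If $\Sigma=A_t$ with $t\ge9$, then $n\ge t-2$. If $\Sigma$ has Lie type of rank $\ell$ over $\mathbb F_q$, then $n\ge q^{c\ell}$.

In $A_t$, take a 3-cycle. If $\ell\le8$, then $|\Sigma|\le q^{O(1)}$ and any nonidentity element will do. Otherwise $\Sigma$ is classical, with a natural module of dimension $O(\ell)$ over $\mathbb F_q$ or $\mathbb F_{q^2}$. A long root element $u$ satisfies $\operatorname{rank}(u-I)\le2$ on this module. There are at most $q^{O(\ell)}$ such matrices, and $|\operatorname{Out}(\Sigma)|\le q^{O(\ell)}$. ∎

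A linear group is **primitive** if it permutes the summands of no direct sum decomposition with at least two nonzero summands.

**Lemma B.4.** *A finite primitive group $G\le\mathrm{GL}_n(\mathbb C)$ has a conjugation-invariant subset of size at most $2n^{C_0+5}$ whose centralizer in $G$ consists of scalars.*

*Proof.* The isotypic components of a normal subgroup are permuted by $G$, so there is only one. In particular, every abelian normal subgroup lies in the group $Z$ of scalars in $G$.

Let $F$ be the Fitting subgroup, and let $E=Q_1\cdots Q_m$ be the layer, a central product of quasisimple groups that $G$ permutes. The centralizer of $FE$ in $G$ lies in $FE$ (Aschbacher, 2000, §31). It is therefore abelian and normal, hence scalar. So it suffices to find a small invariant set that generates $FE$ together with $Z$.

If $F$ had nilpotency class $t\ge3$, the term $\gamma_{t-1}(F)$ of its lower central series would be abelian and normal in $G$. It would then be scalar, forcing $\gamma_t(F)=1$. Thus $[F,F]\le Z(F)=Z$. For $a,h\in F$ we have $hah^{-1}=\chi_a(h)a$ with a character $\chi_a$ of $F$, and different cosets $aZ$ give different characters. Coset representatives are therefore linearly independent matrices, so $|F:Z|\le n^2$. The $G$-conjugates of $a$ lie in $F$ and share a determinant, so each coset contains at most $n$ of them. The classes of a set of coset representatives thus contain at most $n^5$ elements in total.

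An irreducible constituent of $\mathbb C^n$ under $E$ is faithful, and is a tensor product of irreducible representations of the $Q_i$. Hence $2^m\le n$. The group $Z(Q_i)\le Z(E)$ consists of scalars, and these have determinant $1$ because $Q_i$ is perfect. So $|Z(Q_i)|\le n$, and $Q_i/Z(Q_i)$ embeds in $\mathrm{PGL}_n(\mathbb C)$. Lift the element from Lemma B.3 to $a_i\in Q_i$. Its $G$-class has at most $m\cdot n\cdot n^{C_0}$ elements. This class generates a group containing $Q_i$, because $a_i$ is not central in $Q_i$. Add these $m$ classes. ∎

**Lemma B.5 (Random bases).** *Let $\varphi$ be $\alpha$-spread of dimension $d$, let $\Gamma\le\mathrm O(V)$ be finite, and let $\mathbf s\sim\mu^{2b}$. With probability at least $1-(2d)^{C_2}e^{-\alpha b}$, only the identity of $\Gamma$ fixes all $\varphi(s_i)$.*

*Proof.* Choose a decomposition $V\otimes\mathbb C=H_1\oplus\dots\oplus H_m$ permuted by $\Gamma$, with as many nonzero summands as possible, and let $P_i$ be its projections. The stabilizer of $H_i$ acts primitively on $H_i$, since otherwise translating a decomposition of $H_i$ by $\Gamma$ would give more summands. Let $\mathcal M_i\subseteq\mathrm{GL}(H_i)$ be the set from Lemma B.4. By (1), with the stated probability, $\mathbf s$ detects all nonzero operators among
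$$P_i,\qquad P_i-P_{i'},\qquad(M-M')P_i\quad(M,M'\in\mathcal M_i).$$

Suppose that $g\in\Gamma$ fixes all $\varphi(s_l)$. Since $g$ is orthogonal, $\mathbf s$ detects no operator of the form $gAg^{-1}-A$. Taking $A=P_i$ shows that $g$ preserves each $H_i$. Taking $A=MP_i$ then shows that $g|_{H_i}$ centralizes $\mathcal M_i$, so it is a scalar. Some $P_i\varphi(s_l)$ is nonzero and fixed by $g$, so this scalar is $1$. ∎

### B.3 Proof of Theorem B.1

Let $\eta(d)=(8d^3+(2d)^{C_2})e^{-\alpha b}$. We show by induction that the failure probability is at most $(2d-1)\eta(d)$. For $d=1$, any tuple with some $\varphi(s_i)\ne0$ resolves $\varphi$.

Let $d\ge2$, and take $\mathbf p$, $\mathcal D$ and $V_1,\dots,V_q$ from Lemma B.2. The projections $\varphi_i:X\to V_i$ of $\varphi$ are $\alpha$-spread. The group
$$\Gamma=\{g\in\mathrm O(V):g\varphi(X)=\varphi(X)\}$$
is finite, because $\varphi(X)$ is a finite spanning set. None of these objects depends on $\mathbf s$. We may thus assume that $\mathbf s$ detects all of $\mathcal D$, satisfies the conclusion of Lemma B.5 for $\Gamma$, and resolves every $\varphi_i$. As $q\ge2$, this fails with probability at most
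$$\eta(d)+\sum_i(2\dim V_i-1)\eta(d)\le(2d-1)\eta(d).$$

Let $\mathcal B$ have order at least $12\sqrt d$, see $\varphi$ and pin $\mathbf s$.

**Resolving with $\mathbf p$.** The algebra $\mathcal B|\mathbf p$ sees $\varphi$ and pins $\mathbf p$ and $\mathbf s$. Its order is at least $9\sqrt d\ge\max\{12\sqrt{d/2},\,j+5\}$. Whenever $V_i$ is definable in this algebra, the algebra sees $\varphi_i$ and pins $\mathbf s$ for $\varphi_i$, by Lemma A.1(3). All vectors of $V_i$ are then definable. By Lemma B.2 this applies first to $V_1$, and then to every $V_i$. In terms of the classes of $\mathcal B$, we obtain
$$(\mathbf p,z)\equiv(\mathbf p,w)\quad\Longrightarrow\quad\varphi(z)=\varphi(w).\tag{3}$$

**Removing $\mathbf p$.** Let $x\equiv x'$ in $\mathcal B$. By extension, there is $\mathbf p'$ with $(\mathbf p,x)\equiv(\mathbf p',x')$. Write $z\sim z'$ if $(\mathbf p,z)\equiv(\mathbf p',z')$. By extension again, every point occurs on each side of this relation.

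Suppose $z\sim z'$ and $w\sim w'$. Choose $w''$ with $(\mathbf p,z,w'')\equiv(\mathbf p',z',w')$. Then $(\mathbf p,w'')\equiv(\mathbf p,w)$, so (3) gives
$$\langle\varphi(z'),\varphi(w')\rangle=\langle\varphi(z),\varphi(w'')\rangle=\langle\varphi(z),\varphi(w)\rangle .$$
Hence there is $g\in\Gamma$ with $g\varphi(z)=\varphi(z')$ whenever $z\sim z'$.

If $s_i\sim z'$, then $s_i\equiv z'$. Since $\|\varphi(\cdot)-\varphi(s_i)\|^2\in\mathcal B_1$, this gives $\varphi(z')=\varphi(s_i)$. So $g$ fixes every $\varphi(s_i)$ and is the identity. As $x\sim x'$, we conclude that $\varphi(x)=\varphi(x')$. Thus $\varphi$ is constant on the classes of $\mathcal B_1$, and all vectors are definable in $\mathcal B$. ∎

## C Proofs of the Upper Bounds

*Proof of Theorem 3.1(1).* For each eigenvalue $\lambda$ of $T_W$ with $|\lambda|\ge\varepsilon$, let $\varphi_\lambda:X\to\mathbb R^{d_\lambda}$ list an orthonormal basis of the eigenspace. Then $\sum_\lambda d_\lambda\le\varepsilon^{-2}$. Each $\varphi_\lambda$ is $\varepsilon$-spread, because an eigenfunction $g$ satisfies
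$$|\lambda|\,\|g\|_\infty=\|T_Wg\|_\infty\le\|g\|_1\le\mu\{g\ne0\}\,\|g\|_\infty .$$
By Theorem B.1 and a union bound, some $\mathbf s\in X^{2b}$ with $b=O(\varepsilon^{-1}\log(1/\varepsilon))$ resolves all $\varphi_\lambda$. Choose $C$ so that $k\ge2b+12/\varepsilon$.

The functions given by $k$-terms form a $k$-algebra $\mathcal T$. If $p$ is a polynomial with $p(0)=0$, the kernel of $p(T_W)$ is given by a 3-term. Interpolating on the spectrum shows that $\mathcal T$ sees each $\varphi_\lambda$. The algebra $\mathcal T|\mathbf s$ pins $\mathbf s$ and has order at least $12\sqrt{d_\lambda}$. Therefore
$$(\mathbf s,y)\equiv(\mathbf s,z)\quad\Longrightarrow\quad W_\varepsilon(\cdot,y)=W_\varepsilon(\cdot,z).\tag{4}$$

Let $(X',\mu')$ be the node space of $(W',f')$. Extend $\equiv$ to $X^m\sqcup X'^m$ by comparing all terms with free variables among $x_1,\dots,x_m$. By finiteness, the indicator of each class is given by a term, so the extension property also holds between the two inputs. The empty tuples are equivalent by assumption. Hence there is $\mathbf s'\in X'^{2b}$ with $\mathbf s'\equiv\mathbf s$.

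For each class $\kappa$ of $(2b+1)$-tuples, let $X_\kappa=\{x:(\mathbf s,x)\in\kappa\}$ and $X'_\kappa=\{x':(\mathbf s',x')\in\kappa\}$. Averaging the indicator of $\kappa$ shows that $\mu(X_\kappa)=\mu'(X'_\kappa)$. The two signals take one common value on these sets.

Interpolating on both spectra gives a single 3-term that defines $W_\varepsilon$ on $X$ and $W'_\varepsilon$ on $X'$. Let $x\in X_\kappa$, $x'\in X'_\kappa$, $y\in X_\nu$ and $y'\in X'_\nu$. Choose $z$ with $(\mathbf s,x,z)\equiv(\mathbf s',x',y')$. Then $z\in X_\nu$, so (4) gives
$$W'_\varepsilon(x',y')=W_\varepsilon(x,z)=W_\varepsilon(x,y).$$
Any measure preserving bijection that takes the intervals of each $X_\kappa$ to those of $X'_\kappa$ now has the required property. For uniform measures on equally many nodes, $|X_\kappa|=|X'_\kappa|$, so we can use a bijection of the nodes. ∎

*Proof of the upper bound in Theorem 4.1.* Put $\varepsilon=C\log k/k$, with $C\ge2$ as in Theorem 3.1(1). If $\varepsilon\le1/2$, that theorem applies and gives $f=f'^\sigma$ and $\|T_{W-W'^\sigma}\|_{2\to2}<2\varepsilon$. Otherwise we only match the signals, which have equal moments and hence equal distributions. The operator norm is then at most $1<2\varepsilon$. ∎

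## D Proofs of the Lower Bounds

The constructions encode parity equations, following Cai et al. (1992). Lemma D.1 adapts the width argument of Ben-Sasson & Wigderson (2001). Appendix D.2 uses the graph of Feige et al. (1996), for which Atserias & Dawar (2019) proved gaps of the same kind. All signals are zero.

### D.1 Parity Systems

Let $e_1,\dots,e_m\subseteq[n]$ be nonempty, identified with vectors in $\mathbb F_2^n$, and let $\beta\in\mathbb F_2^m$. Write $e_I=\sum_{i\in I}e_i$, $\beta_I=\sum_{i\in I}\beta_i$ and $R_J=\bigcup_{j\in J}e_j$.

The node set $X_\beta$ consists of the pairs $(i,a)$ with $a\in\mathbb F_2^{e_i}$ and $\sum_va_v=\beta_i$. The nodes with a given $i$ form a **block**, of mass $1/m$ spread uniformly. We use kernels of the form
$$W^\beta((i,a),(j,a'))=\omega_{ij}\big((a+a')|_{e_i\cap e_j}\big),\tag{5}$$
where $\omega_{ij}$ does not depend on $\beta$.

**Lemma D.1.** *Suppose that, for some $h\ge1$,*

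- **(S1)** *$e_I\ne0$ whenever $0<|I|\le h$;*
- **(S2)** *$e_I\not\subseteq R_J$ whenever $h<|I|\le2h$ and $|J|\le k$.*

*Then $W^0\equiv_kW^\beta$ for every $\beta$.*

*Proof.* For $|J|\le k$, let $\mathcal I_J=\{I:|I|\le h,\ e_I\subseteq R_J\}$. By (S2) this family is closed under symmetric difference, and by (S1) the map $I\mapsto e_I$ is injective on it. So $e_I\mapsto\beta_I$ is a linear functional on $\Lambda_J=\{e_I:I\in\mathcal I_J\}$. Call $u\in\mathbb F_2^{R_J}$ *good for $J$* if $\langle u,\cdot\rangle$ extends this functional.

A good assignment satisfies the equations indexed by $J$, and restricts to a good assignment for each subset of $J$. It also extends to a good assignment for each $J'\supseteq J$ with $|J'|\le k$. Indeed, $\Lambda_{J'}\cap\mathbb F_2^{R_J}=\Lambda_J$, so the two functionals to be extended agree where both are defined. The empty assignment is good for $\varnothing$.

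Match a $k$-tuple $((i_l,a_l))_l$ in $X_0$ with $((i_l,a_l+u|_{e_{i_l}}))_l$ in $X_\beta$ whenever $u$ is good for $\{i_1,\dots,i_k\}$. We show by induction that every $k$-term agrees on matched tuples. This holds for atoms by (5), and is preserved by sums and products.

For $\mathbb E_{x_l}$, restrict $u$ to the blocks of the other entries. For each block $i$, extend this restriction to a good assignment $u_i$ that covers $e_i$. The maps $(i,a)\mapsto(i,a+u_i|_{e_i})$ form a mass preserving bijection $X_0\to X_\beta$. Placing corresponding nodes in position $l$ gives matched tuples, so the two averages agree. Since matched tuples exist, all closed terms agree. ∎

### D.2 Proof of the Lower Bound in Theorem 4.1

Let $m=6n$, and choose the $e_i$ as independent uniform 3-sets. If $|I|=s$ and $|e_I|<s/2$, then $|R_I|<7s/4$, since at least $2|R_I|-3s$ variables occur exactly once. For $s\le n/2$, the probability that this happens for some $I$ of size $s$ is at most
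$$\binom{6n}s\binom n{\lfloor7s/4\rfloor}\Big(\frac{7s}{4n}\Big)^{3s}\le\big(C_3(s/n)^{1/4}\big)^s .$$
For a small absolute $\gamma>0$, the sum over $1\le s\le\gamma n$ is below $1$. With $n=\lceil12k/\gamma\rceil$, we can thus fix sets such that $|e_I|\ge|I|/2$ whenever $|I|\le12k$. Conditions (S1) and (S2) hold with $h=6k$.

For uniform $\beta$, Hoeffding's inequality bounds the probability that some assignment satisfies more than $3m/4$ equations by $2^ne^{-m/8}<1$. Fix $\beta$ with no such assignment.

Join two nodes if they disagree on a shared variable. This gives simple graphs $G_0\equiv_kG_\beta$ on $N=4m$ nodes. The independence number $\operatorname{ind}$ of each graph is the largest number of simultaneously satisfiable equations. So $\operatorname{ind}(G_0)=m$ and $\operatorname{ind}(G_\beta)\le3m/4$.

Writing $|A|$ for Lebesgue measure, the function
$$\Phi(W)=\sup_{A\subseteq[0,1]}\Big(\frac{2|A|}N-\int_{A\times A}W\Big)$$
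is $1$-Lipschitz in $\delta_\square$. On a simple $N$-node graph $G$, it equals
$$\frac2{N^2}\max_{y\in[0,1]^N}\Big(\sum_uy_u-\sum_{uv\in E(G)}y_uy_v\Big)=\frac{2\operatorname{ind}(G)}{N^2}.$$
The equality holds because the objective is multilinear, and removing an endpoint of an edge from a node set never decreases it. Hence $\delta_\square(G_0,G_\beta)\ge1/(32m)\ge c/k$. ∎

### D.3 Proof of Theorem 3.1(2)

Put
$$n=\lfloor(48\varepsilon)^{-3/2}\rfloor,\qquad m=2n,\qquad p=n^{-2/3},\qquad k=\Big\lfloor\frac{\log n}{10p}\Big\rfloor,\qquad h=2k .$$
Then $k=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.

**The system.** Place each variable in each $e_i$ independently with probability $p$, and let $\Delta_v$ be the number of sets containing $v$. With probability $1-o(1)$,
$$|e_i|\ge n^{1/3}/2,\qquad\Delta_v\ge n^{1/3},\qquad|e_i\cap e_j|\le6\quad(i\ne j)$$
for all indices. The first two bounds follow from Chernoff's inequality. The last fails with probability at most $m^2(np^2)^7=o(1)$.

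If $0<|I|=s\le h$, the variables lie in $e_I$ independently, each with probability
$$\tfrac12\big(1-(1-2p)^s\big)\ge0.4\min\{ps,1\}\ge0.4\,ps/\log n .$$
So (S1) fails with probability at most $\sum_{s\ge1}(2n)^s\exp(-0.4\,sn^{1/3}/\log n)=o(1)$.

For $I,J$ as in (S2), we have $|I\setminus J|>k$. For large $n$, each variable lies in $e_I\setminus R_J$ with probability at least
$$(1-p)^k\cdot\tfrac12\big(1-(1-2p)^k\big)\ge n^{-1/5}/4 .$$
So (S2) fails with probability at most $(2n+1)^{5k}\exp(-n^{4/5}/4)=o(1)$. Fix sets with all these properties. Since $m>n$, we can also fix $\beta$ for which the system has no solution.

**The spectrum.** Let $\chi_v(i,a)=(-1)^{a_v}$ if $v\in e_i$, and $\chi_v(i,a)=0$ otherwise. On each of $X_0$ and $X_\beta$, use the kernel
$$\frac12+\frac1{12}\,\mathbf 1[x,y\text{ lie in different blocks}]\sum_v\chi_v(x)\chi_v(y).$$
It takes values in $[0,1]$ and has the form (5), so $W^0\equiv_kW^\beta$.

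For $v\in e_i$, let $\chi_{v,i}$ equal $\chi_v$ on block $i$ and $0$ elsewhere. These functions have squared norm $1/m$, and are orthogonal to each other and to the constants. The shift operator sends $\chi_{v,i}$ to $(\chi_v-\chi_{v,i})/(12m)$. Its nonzero eigenvalues are therefore $1/2$ on the constants, $(\Delta_v-1)/(12m)$ on $\chi_v$, and $-1/(12m)$. For small $\varepsilon$ we have $1/(12m)<\varepsilon\le(\Delta_v-1)/(12m)$. The truncation is thus $\frac12+\frac1{12}K$, where
$$K(x,y)=\sum_vw_v\chi_v(x)\chi_v(y),\qquad w_v=1-1/\Delta_v\in[1/2,1].$$

**The truncation determines solvability.** Across blocks, $|K|\le6$. Two nodes of one block that differ in at most two variables have $K\ge(|e_i|-2)/2-2>6$. So the blocks are the connected components of the relation $K>6$.

The maximum of $K$ between distinct blocks $i$ and $j$ is $\sum_{v\in e_i\cap e_j}w_v$. It is attained exactly by the pairs that agree on $e_i\cap e_j$. Hence the system is solvable if and only if one node can be chosen from each block so that every pair attains the maximum for its two blocks.

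This property of $K$ is unchanged by relabeling and by splitting nodes into twins. A bijection $\sigma$ identifying the two truncations would exhibit a common splitting of $X_0$ and $X_\beta$, so no such $\sigma$ exists. Finally, all masses are rational, so splitting nodes turns both inputs into weighted graphs. ∎

## E Approximation and Transferability

### E.1 Proof of Theorem 4.2

**Lower bound.** On two fixed finite inputs, an IWN evaluates its activation at finitely many numbers. Replacing the activation by an interpolating polynomial turns an IWN of order at most $k$ into a closed $k$-term. So $G\equiv_kH$ implies $\mathcal N(G)=\mathcal N(H)$. For $\Phi=\delta_\square(\cdot,G)$, the error at $G$ or at $H$ is then at least $\delta_\square(G,H)/2$.

**Upper bound.** We use the standard quantitative form of the Stone-Weierstrass argument. The set $\mathcal G_N$ is a finite union of compact cubes, on which closed terms are continuous. Let $\Phi$ be continuous on $\mathcal G_N$, with $|\Phi(G)-\Phi(H)|\le D$ whenever $G\equiv_kH$, and fix $\tau>0$.

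The pairs with $|\Phi(G)-\Phi(H)|\ge D+\tau$ form a compact set, and each such pair is separated by a closed $k$-term. After rescaling, a finite vector $a$ of closed terms therefore satisfies
$$|\Phi(G)-\Phi(H)|\le D+\tau+\|a(G)-a(H)\|\qquad\text{for all }G,H\in\mathcal G_N .$$
The continuous function $g(z)=\min_H\big(\Phi(H)+\|z-a(H)\|\big)$ obeys
$$\Phi(G)-D-\tau\le g(a(G))\le\Phi(G).$$
Approximate $g+(D+\tau)/2$ on $a(\mathcal G_N)$ by a polynomial. Its composition with $a$ is a closed $k$-term, which IWNs of order at most $k$ approximate uniformly. The infimum of the errors is thus at most $D/2$.

For a $1$-Lipschitz $\Phi$ we can take $D=D_k$. For a function of $(W_\varepsilon,f)$, Theorem 3.1(1) allows $D=0$. ∎

### E.2 Proof of Corollary 4.3

Extend $\Phi$ to a $1$-Lipschitz function of bounded kernels with signals by
$$\overline\Phi(U,f)=\inf_G\big(\Phi(G)+\delta_\square((U,f),G)\big),$$
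where $G$ ranges over graphon-signals. Let $\theta(t)=\operatorname{sign}(t)\max\{|t|-\varepsilon,0\}$. For a graphon $W$, the operator $\theta(T_W)$ has finite rank and a bounded kernel $\widetilde W$. Set $\Psi(W,f)=\overline\Phi(\widetilde W,f)$.

Since $\|T_W-\theta(T_W)\|_{2\to2}\le\varepsilon$, we have $|\Phi-\Psi|\le\varepsilon$. The kernel $\widetilde W$ is determined by $W_\varepsilon$, so Theorem 3.1(1) gives the invariance under $\equiv_k$.

Graphons satisfy $\|T_{W-W'}\|_{2\to2}^4\le4\|W-W'\|_\square$ (Lovász, 2012, Lemma 8.12). Polynomial approximation of $\theta$ on $[-1,1]$ shows that $T\mapsto\theta(T)$ is continuous in operator norm on self-adjoint contractions. Hence $\Psi$ is bounded and $\delta_\square$-continuous. Samples converge to their graphon-signal in expected cut distance (Levie, 2023, Theorem 3.7), which gives the last claim. ∎
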